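# Order-Optimal Capacity of Overlapping Consistency Tubes for Collision Avoidance in Parallelized Distributed Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency constraints parallelize distributed model predictive control by confining each subsystem to a tube around a reference trajectory. For collision avoidance, existing schemes require these tubes to be disjoint. In this paper, we determine how much they may overlap, up to factors that depend only on the dimension $d\ge2$. Let $r$ be the required separation, $v$ the speed of the references per step, and $c$ and $\varepsilon$ the admitted deviations in position and velocity, with $\varepsilon\le v\le r$. The number of references per cube of side $c$ that can always be accommodated is of order $(\varepsilon/v)^{d/(d-1)}(c/r)^d$ for arbitrary references. It is of order $(\varepsilon/v)(c/r)^d$ for references that keep their velocity for a sufficiently large multiple of $r/\varepsilon$ steps. Both statements apply once these quantities exceed a constant. The capacity is attained by a parallel, robust, recursively feasible scheme whose horizon, communication range and local effort do not depend on the number of subsystems. It assumes decoupled, translation-invariant dynamics with a robust tube controller, plans announced $O(c/\varepsilon)$ steps ahead, and an equally long initial rest at well-separated positions. It needs no collision-free initial plan. At a constant multiple of the capacity, even a centralized controller with full knowledge of the future can be forced to fail. The constants are large and have not been optimized.

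## 1 INTRODUCTION

Model predictive control (MPC) is a natural tool for fleets of vehicles, since it treats actuator limits and separation requirements as hard constraints. Its safety proofs usually shift a feasible solution from one time step to the next, and tubes make this argument robust against disturbances [1]. The argument presupposes a feasible solution. Under collision avoidance constraints, finding one that also lets every vehicle carry out its task is the main difficulty.

### 1.1 Distributed MPC and Collision Avoidance

Sequential distributed MPC (DMPC) handles coupled constraints by letting neighbors optimize in turn [2]. Consistency constraints remove this order [3]: each subsystem promises to stay near an announced reference. Wiltz, Chen and Dimarogonas [4] showed that the references can be updated in parallel at every step. Their Assumption 4 requires all states in the consistency sets to satisfy the coupled constraints. For collision avoidance, the tubes must thus be disjoint. The scheme must also be initialized with collision-free references that reach the terminal sets, for which a centralized problem is suggested. Recent schemes based on contracts [5] or contingency plans [6] give further safety guarantees. To our knowledge, none of these results states how dense mutually conflicting plans may be if each is to be followed within a prescribed tolerance.

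Related questions have been answered in other settings. Demaine et al. [7] reconfigure separated robots within a constant factor of the optimal time, using a centralized algorithm that chooses the paths freely. Mao, Feron and Bilimoria [8] bound the deviations in two intersecting aircraft flows. Karaman and Frazzoli [9] find a critical speed for one vehicle among random static obstacles.

The closest precedent for our method is the theorem of Leighton, Maggs and Rao [10] on packet routing along fixed paths with queues. We borrow their idea of reducing congestion on successively finer scales. Our rounding tools belong to the family of the Lovász local lemma [11, 12], and processing distant clusters simultaneously follows [13].

### 1.2 Contributions

We replace disjointness of the tubes by an occupancy bound: at most $m$ references lie in any cube whose side $c$ is the tube radius. Disjoint tubes give $m=1$. Subject to this bound, references may cross or coincide. Under the assumptions of Sec. 2, we obtain two results.

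1. If $m\le\kappa\varrho c^d$, a parallel receding horizon scheme keeps all subsystems separated and inside their tubes at all times (Thm. 1). Here $\kappa>0$ depends only on $d$, and
$$\varrho=(\varepsilon/v)^{d/(d-1)}r^{-d}\quad\text{or}\quad\varrho=(\varepsilon/v)\,r^{-d}$$
for arbitrary or steady references, respectively. The horizon is $N\le28c/\varepsilon$. Each step takes at most $2^d+1$ communication rounds and an expected local effort polynomial in $N$ (Prop. 1).
2. Both laws are optimal up to a factor depending on $d$, even among centralized offline schemes. For small $\varepsilon/v$ and large $c$, the order of the horizon is optimal as well (Thm. 2).

There is no logarithmic loss in the number of subsystems, the duration, $c/r$ or $v/\varepsilon$. In contrast to [4], we treat only collision avoidance and require translation invariance.

Sec. 2 states the problem. Sec. 3 defines the local problems and proves the closed-loop guarantees. Sec. 4 gives the algorithm, Sec. 5 proves the converse, and Sec. 6 concludes.

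### 1.3 Notation

We write $|\cdot|$ for the maximum norm and for cardinality, $\oplus$ for the Minkowski sum, $\mathbb B(a)=[-a,a]^d$, and $\Delta y[k]=y[k+1]-y[k]$. Cubes are closed and axis-parallel, whereas grid cells and boxes are half-open. The letter $C$ denotes positive constants that depend only on $d$ and may change between occurrences.

## 2 Preliminaries

### 2.1 System Dynamics and Constraints

Consider finitely many subsystems
$$x_i[k+1]=f_i(x_i[k],u_i[k],w_i[k]),\qquad w_i[k]\in\mathcal W_i,\tag{1}$$
with positions $\Pi_ix_i\in\mathbb R^d$, where $d\ge2$ and $\Pi_i$ is a matrix. The constraints are
$$x_i\in\mathcal X_i,\qquad u_i\in\mathcal U_i,\qquad|\Pi_ix_i-\Pi_jx_j|>d_{\min}\quad(j\ne i).\tag{2}$$

Each subsystem generates a nominal plan with $\hat x_i[0]=x_i[0]$ and $\hat x_i[k+1]=f_i(\hat x_i[k],\hat u_i[k],0)$, for instance by running its own nominal MPC ahead of real time. At step $k$, the plan is fixed up to step $k+N$, and its continuation is unknown. We call $y_i=\Pi_i\hat x_i$ the *reference*.

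### 2.2 Consistency Constraints and Tubes

Conflicts are resolved by offsets $e_i[k]\in\mathbb R^d$, which obey the *consistency constraint*
$$|e_i[k]|\le c,\qquad|\Delta e_i[k]|\le\varepsilon.\tag{3}$$
We assume a robust positively invariant tube that also absorbs the increments of the offset.

**Assumption 1.** For each $i$, there are a matrix $E_i$ with $\Pi_iE_i=I$, a feedback $K_i$, and a set $\mathcal P_i\ni0$ with $\Pi_i\mathcal P_i\subseteq\mathbb B(\bar p)$, such that for all $k$:

- **A1.1** $f_i(x+E_ie,u,w)=f_i(x,u,w)+E_ie$ for all arguments.
- **A1.2** If $x\in\hat x_i[k]\oplus\mathcal P_i$ and $u=\hat u_i[k]+K_i(x,\hat x_i[k])$, then $u\in\mathcal U_i$ and $f_i(x,u,w)-E_i\eta\in\hat x_i[k+1]\oplus\mathcal P_i$ for all $w\in\mathcal W_i$ and $|\eta|\le\varepsilon$.
- **A1.3** $\hat x_i[k]\oplus\mathcal P_i\oplus E_i\mathbb B(c)\subseteq\mathcal X_i$.

For example, if $f_i=x+u+w$ and $|w|\le\bar w$, one may take $K_i=\hat x-x$ and $\mathcal P_i=\mathbb B(\bar w+\varepsilon)$, with the constraints on the plan tightened accordingly. The applied input is
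$$u_i[k]=\hat u_i[k]+K_i\big(x_i[k]-E_ie_i[k],\hat x_i[k]\big).\tag{4}$$

### 2.3 Control Objective

Fix $r\ge d_{\min}+2\bar p$. We seek offsets that are computed locally and causally and that satisfy (3) and
$$|y_i[k]+e_i[k]-y_j[k]-e_j[k]|>r\qquad\text{for all }k\text{ and }j\ne i.\tag{5}$$

### 2.4 Reference Trajectories

Let $0<\varepsilon\le v\le r$ and $\nu=v/\varepsilon$. The condition $v\le r$ says that the sampling resolves encounters. Let $\Gamma$ be a positive integer that depends only on $d$ and is fixed in the proof of Thm. 1. We treat two classes of references simultaneously.

- *Arbitrary references*, for which we set $b=\nu$.
- *Steady references*, for which we set $b=1$. A reference is steady if any $\lceil\Gamma r/\varepsilon\rceil$ consecutive steps can be split into at most two intervals, on each of which the values of $\Delta y_i$ differ pairwise by at most $\varepsilon$.

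The second class contains waypoint trajectories with long legs and trajectories with small acceleration. Define
$$\lambda=\Gamma r\,b^{1/(d-1)},\qquad W=\lceil\lambda/\varepsilon\rceil,\qquad\varrho=\frac1{\nu\,b^{1/(d-1)}r^d}.\tag{6}$$

**Assumption 2.** All references belong to the chosen class, and:

- **A2.1** $|\Delta y_i[k]|\le v$.
- **A2.2** At every step, each cube of side $c$ contains at most $m$ references, counted with multiplicity.
- **A2.3** On each of $[0,N]$ and $[k_f,\infty)$, the references are constant and pairwise at least $2^{10}\lambda$ apart. The value $k_f=\infty$ is allowed.

### 2.5 Network Topology

The subsystems share a clock, a coordinate frame and the design parameters, including $k_f$. Two subsystems are neighbors when their positions are at most $16vN$ apart. Neighbors communicate without loss. The resulting graph varies in time and need not be connected.

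## 3 Distributed Problems

Throughout Secs. 3 and 4, we suppose that
$$m\le\kappa\varrho c^d,\qquad\kappa=(4096\,\Gamma)^{-d},\tag{7}$$
and choose the unit of length so that $\lambda=1$. Then
$$r\le1,\qquad br^{d-1}=\Gamma^{1-d},\qquad1\le\varepsilon W\le2,\qquad m\nu/b\le(c/4096)^d.\tag{8}$$
In particular, $c\ge16^3$.

### 3.1 Layered Reference Updates

The references are updated in layers as they pass through the horizon. Layers near its far end spread them on large scales. The last layer removes the remaining conflicts.

Let $\ell_S=16$ and $\ell_{s-1}=\ell_s^2$ for $2\le s\le S$, where $S\ge1$ is maximal subject to $\ell_1^3\le c$. Thus $c<\ell_1^6$. Set
$$\ell_0=c,\quad A_0=c/2,\quad T_0=\lceil4c\rceil W,\qquad A_s=\ell_s^2,\quad T_s=\ell_s^3W\quad(1\le s\le S).$$
For $s<S$ and $\ell=\ell_{s+1}$, this gives
$$4\ell^2+2\le A_s\le\ell^6,\qquad T_s\le4\ell^6W,\qquad\ell_s\le2A_s.\tag{9}$$
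Let $N_s=2(T_s+\dots+T_S)$, $N_{S+1}=0$ and $N=N_0$. Then $8c/\varepsilon\le N\le28c/\varepsilon$.

The offset $e_i^s$ of layer $s$ interpolates linearly between *nodes* $e_i^s[qT_s]\in\mathbb B(A_s)$, $q=0,1,\dots$. We put
$$z_i^0=y_i,\qquad z_i^{s+1}=z_i^s+e_i^s,\qquad e_i=e_i^0+\dots+e_i^S.$$
The parameters satisfy
$$\sum_sA_s\le\frac c2+2\ell_1^2\le c,\qquad\sum_s\frac{2A_s}{T_s}\le\frac\varepsilon4+\sum_{s\ge1}\frac{2\varepsilon}{\ell_s}\le\frac\varepsilon2.\tag{10}$$
Hence (3) holds for any choice of nodes.

A *window* is a set $\{aW,\dots,(a+1)W-1\}$ with integer $a\ge0$. By (8) and (10), any sum of layer offsets of one subsystem changes by at most $1$ within a window. *Period* $p$ of layer $s$ is $\{pT_s,\dots,(p+1)T_s-1\}$, which is a union of windows.

Node $q$ of layer $s$ is *active* if
$$(q+1)T_s\ge N_s\quad\text{and}\quad(q-1)T_s<k_f+N-N_s.\tag{11}$$
An active node is decided during step $(q+1)T_s-N_s$. Inactive nodes are zero. Period $p$ is *regular* if nodes $p$ and $p+1$ are both active.

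**Lemma 1.** (i) If all earlier decisions have been made, then at the start of step $k$, $z^s$ is known up to step $k+N_s$. (ii) On an irregular period of layer $s$, including its right endpoint, $z^s=y$ is constant and $2^{10}$-separated. (iii) The offsets vanish at $k=0$ and for $k\ge k_f+N$.

*Proof.* The first node of layer $s$ whose decision step is at least $k$ has an index $q+1\ge1$, and $qT_s\ge k+N_s-2T_s=k+N_{s+1}$. Thus $e^s$ is known up to $k+N_{s+1}$, and (i) follows by induction on $s$.

By (11), $e^s$ vanishes outside the open interval $(N_{s+1},\,k_f+N-N_{s+1})$. This gives (iii), and shows that $z^s=y$ outside $(N_s,\,k_f+N-N_s)$. Again by (11), an irregular period and its right endpoint lie outside the latter interval. Now (ii) follows from A2.3. □

### 3.2 Local Problems

We weight encounters by relative speed,
$$\omega_{ij}[k]=\big(|\Delta y_j[k]-\Delta y_i[k]|+\varepsilon\big)/b,$$
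and define, for a window $I$ and a cube $Q$,
$$\mu_i^s(I,Q)=\sum_{j\ne i}\sum_{k\in I}\omega_{ij}[k]\,\mathbf 1\{z_j^s[k]-z_i^s[k]\in Q\}.$$
The first $S$ layers will establish, for $s=0,\dots,S$ and constants $\varphi_s$ given below,
$$\mu_i^s(I,Q)\le\varphi_s\,(\operatorname{side}Q+\ell_s)^d\qquad\text{for all }i,\ I\text{ and cubes }Q\subseteq\mathbb B(4A_s).\tag{12}$$

Within layer $s$, we regard $y$ and $z^s$ as fixed data. Undecided active nodes are treated as independent and uniform on $\mathbb B(A_s)$. The operator $\mathbb E_q$ keeps all nodes of index at most $q$ at their values and averages over the later ones.

To decide node $q$, partition $\mathbb R^d$ into a grid of cells of side $3H_s$, where $H_s=3A_s+3vT_s$. Subsystem $j$ is a member of the cell that contains $z_j^s[qT_s]$. Relative speeds are at most $3v$, so
$$|z_j^s-z_i^s|\le3A_s\text{ at some step of period }q-1\text{ or }q\ \Longrightarrow\ |z_j^s[qT_s]-z_i^s[qT_s]|\le H_s.\tag{13}$$

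*Layers $s<S$.* Write $\ell=\ell_{s+1}$. A *test* is a triple $\tau=(i,I,Q)$, where $Q\subseteq\mathbb B(2A_s)$ is a cube with integer corners and side $\ell+2$. Put $a_{\tau i}=0$ and
$$a_{\tau j}=\sum_{k\in I}\omega_{ij}[k]\,\mathbf 1\{z_j^s[k]+e_j^s[k]-z_i^s[k]\in Q\},\qquad j\ne i.\tag{14}$$
Within this layer, $a_{\tau j}$ depends only on nodes of $j$. Starting from $\varphi_0=1$, define
$$\begin{aligned}\gamma_s&=(\varphi_s\ell^{19d})^{1/\sqrt\ell},&M_s&=\varphi_s(1+\ell_s/A_s)^d(\ell+4)^d,\\ \Psi_s(x)&=\gamma_s\big(x+2^d\cdot53\,\ell^{3/2}\big),&\varphi_{s+1}&=\ell^{-d}\,\Psi_s(\Psi_s(M_s)).\end{aligned}\tag{15}$$
The local problem of a cell $\mathcal Z$ is to choose node $q$ of its members such that
$$\sum_{j\in\mathcal Z}\mathbb E_qa_{\tau j}\le\gamma_s\Big(\sum_{j\in\mathcal Z}\mathbb E_{q-1}a_{\tau j}+53\,\ell^{3/2}\Big)\tag{16}$$
for all tests with window in period $q-1$ or $q$. All cells solve (16) simultaneously.

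*Layer $S$.* For each pair $\{i,j\}$, split every window into consecutive *blocks* on which the sum of $b\omega_{ij}$ lies in $[r,5r]$. To do so, close a block as soon as its sum reaches $r$, and append any remainder to the last block. This works because each summand is at most $3r$ and the total is at least $\varepsilon W\ge r$.

A block raises an *alarm* if $|z_j^{S+1}-z_i^{S+1}|\le6r$ at its first step. By (10), this distance changes by at most $5r$ within the block. Hence (5) holds on every block without an alarm. Let $B_{ij}^p$ count the alarms of the pair in period $p$, and let
$$\Lambda=37^{2^d},\qquad h_{ij}=B_{ij}^{q-1}+4\Lambda B_{ij}^q.$$
The second term plays the role of a terminal cost.

Color the cells with $\chi=1,\dots,2^d$ according to the parities of their grid coordinates. The colors are processed in order, and cells of one color simultaneously. A cell $\mathcal Z$ of color $\chi$ chooses node $q$ of its members such that
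$$\sum_{j:\ \{i,j\}\cap\mathcal Z\ne\emptyset}\bar{\mathbb E}h_{ij}\le\frac{36\cdot37^{\chi-1}}{2\Lambda}\qquad\text{for every }i.\tag{17}$$
Here $\bar{\mathbb E}$ keeps these nodes and all previously decided ones fixed, and averages over the others.

### 3.3 Guarantees of the Distributed Problems

A union bound over the constraints of a cell would lose logarithmic factors. The next lemma avoids this loss. It is a weighted relative of the local lemma, and its proof combines random thresholds with a backtracking analysis in the style of [12, 14].

**Lemma 2.** Let $X_u$, $u\in U$, be finitely many independent random variables. Let $h_g\ge0$ be finitely many measurable terms, where $h_g$ depends only on the variables indexed by a set $U_g$ with $1\le|U_g|\le t$. Put $L_u=\sum_{g:\,u\in U_g}h_g$. If $\delta>0$ and $\mathbb EL_u\le\delta$ for all $u$, then there is an outcome with
$$L_u\le\theta:=6t(t+1)\delta\qquad\text{for all }u.$$
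It can be found with an expected number of $O(|U|+t)$ draws.

*Proof.* For $R\subseteq U$, let $L_u^R$ be the sum of the terms with $u\in U_g\subseteq R$. We maintain a set $R$, initially empty, together with values $X_u$ and thresholds $\vartheta_u\in[0,\theta]$ such that $L_u^R\le\vartheta_u$ for all $u\in R$.

While $R\ne U$, take the first index $u'\notin R$ and put $R'=R\cup\{u'\}$. Draw $X_{u'}$ and an independent uniform threshold $\vartheta_{u'}$. If the inequalities hold for $R'$, replace $R$ by $R'$ and call the step a success. Otherwise, let $u$ be the first index whose inequality fails. Choose $g$ with $\{u,u'\}\subseteq U_g\subseteq R'$ with probability $h_g/(L_u^{R'}-L_u^R)$. Replace $R$ by $R\setminus U_g$ and discard the values and thresholds in $U_g$. The invariant persists because the terms are nonnegative.

Give a success the charge $1$ and an outcome $(u,g)$ the charge $\mathbb Eh_g/\theta$. A sequence of outcomes determines $R$. We claim that the law of the retained values and thresholds, restricted to the event that this sequence occurs, is at most the product of the charges times their original product law.

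Drawing $u'$ preserves this bound, and so does a success. Given all values and thresholds, the outcome $(u,g)$ has probability at most
$$\mathbf 1\{L_u^R\le\vartheta_u<L_u^{R'}\}\,\frac{h_g}{L_u^{R'}-L_u^R}.$$
The sums $L$ do not depend on the thresholds. Integrating over the discarded threshold $\vartheta_u$ therefore gives at most $h_g/\theta$. Integrating over the other discarded variables gives $\mathbb Eh_g/\theta$, whatever the retained values are. The claim follows by induction.

Let $\beta=1+1/t$. A success lowers $|U\setminus R|$ by one, and any other outcome raises it by at most $t-1$. Consider the sum, over all sequences of a given length, of the product of the charges times $\beta^{|U\setminus R|}$. One more step multiplies it by at most
$$\frac1\beta+\frac{t\delta}\theta\beta^{t-1}\le1-\frac1{t+1}+\frac{\mathrm e}{6(t+1)}\le1-\frac1{2(t+1)}.$$
Thus the probability of needing more than $n$ steps is at most $\exp(|U|/t-n/(2t+2))$. This proves both assertions. □

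Applied to high moments, Lemma 2 gives a rounding result with a factor close to one. Results of this type, with dependence on column sums only, are known from [15, 16].

**Lemma 3.** Let the $X_j$ be independent, and consider finitely many functions $a_{\tau j}(X_j)\in[0,\alpha]$ with $\sum_\tau\mathbb Ea_{\tau j}\le\alpha D$ for each $j$, where $D\ge1$. For every integer $t\ge1$, there is an outcome with
$$\sum_ja_{\tau j}\le\big(6(t+1)(t+2)D\big)^{1/t}\Big(\sum_j\mathbb Ea_{\tau j}+t\alpha\Big)\qquad\text{for all }\tau.$$

*Proof.* Scale to $\alpha=1$, and write $Y_\tau=\sum_ja_{\tau j}$ and $\bar Y_\tau=\mathbb EY_\tau$. For $x\ge0$ and integers $p\ge0$, independence and $0\le a_{\tau j}\le1$ give
$$\mathbb E\big[a_{\tau j}(Y_\tau+x)^p\big]\le\mathbb Ea_{\tau j}\cdot\mathbb E(Y_\tau+x+1)^p.$$
Hence $\mathbb E(Y_\tau+x)^{p+1}\le(\bar Y_\tau+x)\,\mathbb E(Y_\tau+x+1)^p$, and by induction $\mathbb E(Y_\tau+x)^p\le(\bar Y_\tau+x+p)^p$.

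Introduce a constant variable for each $\tau$. For each tuple $g=(\tau,j_1,\dots,j_t)$, let
$$h_g=\frac{a_{\tau j_1}\cdots a_{\tau j_t}}{(\bar Y_\tau+t)^t},\qquad U_g=\{\tau,j_1,\dots,j_t\}.$$
Then $L_\tau=Y_\tau^t/(\bar Y_\tau+t)^t$ has mean at most $1$, and
$$\mathbb EL_j\le\sum_\tau\frac{t\,\mathbb E[a_{\tau j}Y_\tau^{t-1}]}{(\bar Y_\tau+t)^t}\le\sum_\tau\frac{t\,\mathbb Ea_{\tau j}}{\bar Y_\tau+t}\le D.$$
Apply Lemma 2 with $t+1$ in place of $t$ and $\delta=D$. □

The next lemma is the only place where the proof of Thm. 1 distinguishes the two classes.

**Lemma 4.** For $i\ne j$, a window $I$ and a cube $Q$ of side $a\ge1$,
$$\sum_{k\in I}\omega_{ij}[k]\,\mathbf 1\{y_j[k]-y_i[k]\in Q\}\le42a.$$

*Proof.* We always have $\sum_{k\in I}\omega_{ij}[k]\le3vW/b\le6\nu/b$, which settles the case $b=\nu$.

For steady references, $I$ splits into at most three intervals, on each of which $\Delta y_j-\Delta y_i$ stays within $2\varepsilon$ of its first value $\eta$. If $|\eta|<4\varepsilon$, the interval contributes at most $7\varepsilon W\le14$. Otherwise, one coordinate of $y_j-y_i$ moves monotonically by at least $|\eta|/2$ per step. At most $2a/|\eta|+1$ steps then contribute, each at most $2|\eta|$. Since $|\eta|\le2$, their sum is at most $8a$. □

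**Theorem 1.** For every $d\ge2$, there is an integer $\Gamma$ with the following property. Let Ass. 1 and 2 hold with $\varepsilon\le v\le r$ and $m\le\kappa\varrho c^d$. Then the local problems (16) and (17) are recursively feasible, whichever solutions were chosen before. The offsets satisfy (3) and (5), and they vanish for $k\ge k_f+N$. For all disturbances, the closed loop (1), (4) satisfies (2) and
$$x_i[k]\in\big(\hat x_i[k]+E_ie_i[k]\big)\oplus\mathcal P_i\qquad\text{for all }k\ge0.\tag{18}$$

*Proof.* We treat the layers $s<S$, then layer $S$, and then the closed loop. By Lemma 1(i), a decision in layer $s$ involves only windows that the previous layers have already completed. The implications below can therefore be applied inductively in time.

*Start of the induction.* A cube of side $a$ contains at most $m(a/c+1)^d$ references, and $\omega_{ij}\le3v/b$. Hence $\mu_i^0(I,Q)\le(6m\nu/b)(a/c+1)^d\le(a+c)^d$ by (8). This is (12) for $s=0$.

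*Feasibility of (16).* Let $s<S$ and $\ell=\ell_{s+1}$, and assume (12) for $s$. Within a window, the offsets entering (14) change by at most $2$ in total. The indicator in (14) thus confines $y_j-y_i$ to a cube of side $\ell+4$. Lemma 4 gives $a_{\tau j}\le42(\ell+4)\le53\ell$.

The same indicator vanishes unless $|z_j^s-z_i^s|\le3A_s$. For fixed $j$, $I$ and $Q$, the symmetry of $\omega$ therefore yields
$$\sum_ia_{(i,I,Q),j}\le\mu_j^s\big(I,\mathbb B(3A_s)\big)\le\varphi_s(8A_s)^d.$$
By (9), two periods contain at most $8\ell^6$ windows, and there are at most $(4A_s)^d$ test cubes. Thus
$$\sum_\tau a_{\tau j}\le8\ell^6\,(32\,\ell^{12})^d\varphi_s\le\varphi_s\ell^{18d}.$$
Apply Lemma 3 to $\mathbb E_qa_{\tau j}$, viewed as a function of node $q$ of subsystem $j$. Take $\alpha=53\ell$, $D=\varphi_s\ell^{18d}$ and the integer $t=\sqrt\ell$. Since $6(t+1)(t+2)\le\ell^2\le\ell^d$, we obtain a solution of (16).

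*Mean of a test.* Let $\tau=(i,I,Q)$ belong to period $p$, and put $Y_\tau=\sum_ja_{\tau j}$. We claim that $\mathbb E_{p-1}Y_\tau\le M_s$. Let $\zeta$ have the law of $e_j^s$ at the first step of $I$, which is the same for all $j$. Let $Q'=Q\oplus\mathbb B(1)$, a cube of side $\ell+4$. Then
$$\mathbb E_{p-1}Y_\tau\le\mathbb E\,\mu_i^s(I,Q'-\zeta).$$

If the period is irregular, Lemma 1(ii) bounds the right side by $2(2^{-10}(\ell+4)+1)^d\le M_s$.

If it is regular, one interpolation weight is at least $1/2$. Hence $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ is uniform on a cube $Q_0$ of side $a\ge A_s$ and independent of $\zeta_2$. By Fubini's theorem,
$$\mathbb E\,\mu_i^s(I,Q'-\zeta)=a^{-d}\,\mathbb E\int_{Q'}\mu_i^s(I,x-\zeta_2-Q_0)\,dx.$$
The cubes in the integrand lie in $\mathbb B(3A_s+1)$. By (12), the expression is at most $(\ell+4)^d\varphi_s(1+\ell_s/a)^d\le M_s$, as claimed.

*Passing to the next layer.* By (13), at most $2^d$ cells contribute to $\tau$ when node $p$ or $p+1$ is decided. Summing (16) over these cells gives
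$$\mathbb E_qY_\tau\le\Psi_s(\mathbb E_{q-1}Y_\tau),\qquad q\in\{p,p+1\}.$$
For an inactive node, this holds because $\mathbb E_q=\mathbb E_{q-1}$. Consequently, $Y_\tau=\mathbb E_{p+1}Y_\tau\le\varphi_{s+1}\ell^d$.

Now let $Q_1\subseteq\mathbb B(4A_{s+1})=\mathbb B(4\ell^2)$ have side $\ell$. As $e_i^s$ changes by at most $1$ on $I$, all translates $Q_1+e_i^s[k]$, $k\in I$, lie in one cube $Q$ with integer corners and side $\ell+2$. By (9), $Q\subseteq\mathbb B(2A_s)$. Therefore
$$\mu_i^{s+1}(I,Q_1)\le Y_{(i,I,Q)}\le\varphi_{s+1}\ell^d.$$
Any cube of side $a$ in $\mathbb B(4A_{s+1})$ is covered by at most $(a/\ell+1)^d$ such cubes $Q_1$. This proves (12) for $s+1$.

*Accumulated loss.* Since $M_s\ge\ell^d\ge\ell^2$, definition (15) implies
$$\ln\varphi_{s+1}\le\Big(1+\frac2{\sqrt\ell}\Big)\ln\varphi_s+\frac{d\,\ell_s}{A_s}+C\,\frac{\ln\ell}{\sqrt\ell}.$$
Here $\ell$ runs through distinct numbers of the form $16^{2^j}$, and $\sum_s\ell_s/A_s\le3$. The product of the factors and the sum of the additive terms are thus bounded. Hence $\varphi_S\le\varphi_*$, where $\varphi_*$ depends only on $d$ and in particular not on $\Gamma$.

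*Expected number of alarms.* If a block can raise an alarm, then $|z_j^S-z_i^S|\le2A_S+11r\le3A_S=768$ throughout the block. By Lemma 1(ii), no alarm is possible in an irregular period.

Consider a regular period. Each block has $\omega$-weight at least $r/b$. By (12), at most $(b/r)\varphi_*(7A_S)^d$ blocks per window can raise an alarm involving $i$. Each does so with probability at most $(12r/A_S)^d$, since $e_i^S$ has an independent summand that is uniform on a cube of side at least $A_S$. A period has $4096$ windows, so by (8)
$$\sum_j\mathbb E_{p-1}B_{ij}^p\le4096\cdot84^d\varphi_*\,\Gamma^{1-d}\le\frac1{16\Lambda^2}.\tag{19}$$
We fix $\Gamma$ so that the last inequality holds. This is possible because $d\ge2$.

*Feasibility of (17).* We show by induction on $q$ that
$$\sum_j\mathbb E_qB_{ij}^q\le\frac1{4\Lambda}\qquad\text{for all }i.\tag{20}$$
Node $0$ is inactive, so (19) gives the case $q=0$. If (20) holds for $q-1$, then together with (19) it yields $\sum_j\mathbb E_{q-1}h_{ij}\le1/(2\Lambda)$.

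Let node $q$ be active. Suppose that, before color $\chi$ is processed, the conditional mean of $\sum_jh_{ij}$ is at most $\delta=37^{\chi-1}/(2\Lambda)$ for every $i$. For a cell of this color, apply Lemma 2 with $t=2$ to the terms $\bar{\mathbb E}h_{ij}$ of the pairs that meet the cell. Nonmembers enter as constant variables. The resulting bound $36\delta$ is (17).

Distinct cells of one color are at least $3H_S$ apart. By (13), the pairs $\{i,j\}$ with $h_{ij}\not\equiv0$ together meet at most one of them, for each fixed $i$. The simultaneous choices therefore do not interfere. The remaining pairs are unchanged, so the conditional mean after color $\chi$ is at most $37\delta$.

After the last color, we have
$$\sum_jB_{ij}^{q-1}+4\Lambda\sum_j\mathbb E_qB_{ij}^q\le\frac12.$$
For an inactive node, this inequality is immediate. It implies (20). As alarm counts are integers, it also implies that period $q-1$ has no alarm. This proves (5). Constraint (3) and the vanishing of the offsets follow from (10) and Lemma 1(iii).

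*Closed loop.* Put $\tilde x_i=x_i-E_ie_i$. Then $\tilde x_i[0]=\hat x_i[0]$, and A1.1 gives
$$\tilde x_i[k+1]=f_i(\tilde x_i[k],u_i[k],w_i[k])-E_i\Delta e_i[k].$$
By induction, A1.2 yields (18) and $u_i[k]\in\mathcal U_i$. The local state constraints follow from A1.3. Finally, (5) and (18) give $|\Pi_ix_i-\Pi_jx_j|>r-2\bar p\ge d_{\min}$. □

### 3.4 Discussion

For steady references, $\varrho\,r^{d-1}v=\varepsilon/r$. At the critical density, the mean time between encounters in randomly moving traffic is thus comparable to the time $r/\varepsilon$ needed to step aside. Thm. 1 shows that this kinetic estimate holds even for worst-case traffic. For arbitrary references, $\varrho^{-1/d}=r\nu^{1/(d-1)}$ is the order of the width that one fast vehicle can sweep against an evader of speed $\varepsilon$.

The guarantee is deterministic. Probability enters only the definition of the constraints and the search for solutions. In particular, plans may be extended in response to past offsets.

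During operation, A2.2 is the only coupling between the plans. In the following setting, it holds without any coordination.

**Corollary 1.** Let Ass. 1, A2.1 and A2.3 hold for references of the chosen class. Suppose each reference stays within distance $D$ of a home position, and the homes are pairwise at least $d_0\le D$ apart. If
$$c=\frac{4D}{d_0(\kappa\varrho)^{1/d}}\le D,$$
then the conclusions of Thm. 1 hold.

*Proof.* A cube of side $c$ contains at most $((2D+c)/d_0+1)^d\le(4D/d_0)^d=\kappa\varrho c^d$ references. □

The relative deviation $c/D$ does not depend on $D$, although the number of overlapping operating areas grows like $(D/d_0)^d$.

## 4 Parallelized Algorithm

### 4.1 Initialization

*Step 1 (Tubes).* Each subsystem determines $K_i$ and $\mathcal P_i$ and tightens its planning constraints according to Ass. 1.

*Step 2 (Parameters).* The quantities $\ell_s,A_s,T_s,N_s,\gamma_s$ are computed from $d,r,v,\varepsilon,c$ and the class of references.

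*Step 3 (Initial plans).* The subsystems start at positions separated as in A2.3 and plan to remain there for $N$ steps.

No joint trajectory planning problem is solved.

### 4.2 Distributed Algorithm

**Algorithm 1** (subsystem $i$, step $k$).

1. Extend the nominal plan to step $k+N$.
2. Measure $x_i[k]$ and apply (4).
3. Send the known future parts of $z_i^0,\dots,z_i^{S+1}$ to all neighbors.
4. For each layer with an active node due at step $k$, determine the own cell. If $i$ is its member of smallest index, solve (16) or (17) and send the result to all neighbors. For (17), first await the results of the smaller colors.

**Proposition 1.** Under the premises of Thm. 1, Algorithm 1 uses only neighbor-to-neighbor communication and at most $2^d+1$ rounds per step. For fixed $d$, the expected number of real arithmetic operations and random draws needed to solve a local problem is polynomial in $N$, uniformly in the number of subsystems.

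*Proof.* By Lemma 1(i), the offset needed in line 2 is available, and each layer uses only results of other layers from earlier steps. One round transmits the trajectories, and $2^d$ rounds transmit the results.

By (13), a local problem involves only subsystems within $H_s$ of its cell. Any two subsystems that must exchange data, including the solvers of adjacent cells, therefore satisfy $|z_j^s[qT_s]-z_i^s[qT_s]|\le7H_s$. Since $0\le qT_s-k\le N$, their current distance is at most $7H_s+3vN+2c+r$. This is at most $16vN$, because $H_s\le\frac32(c+vN)$ and $r\le c\le vN/8$.

By A2.2, at most $Cm\nu^d$ subsystems are involved. With $\lambda=1$, we have $c,\nu\le N$ and $m\le N^d$. The numbers of variables and constraints are thus polynomial in $N$. Each expectation is a sum of products of probabilities that a sum of at most four independent uniform scalars lies in an interval. These probabilities are explicit.

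The procedure of Lemma 2 now solves both problems. The terms in the proof of Lemma 3 need not be listed. For a given $\tau$, their sum over tuples with a prescribed prefix that contain up to two prescribed indices is obtained by inclusion–exclusion from powers of partial sums of the $a_{\tau j}$. Hence the sums $L_u^R$ can be evaluated, and $g$ can be drawn entry by entry, in polynomial time. □

## 5 Limits of Consistency Tubes

We return to the original unit of length. The following converse concerns only (3) and (5), so it applies regardless of communication and computing power.

**Theorem 2.** Let $d\ge2$ and $\varepsilon\le v\le r$, and consider either class of references.

(a) For all $c>0$ and $N$, there is a finite family of references that satisfies Ass. 2 with $m\le C(1+\varrho c^d)$ and for which no offsets satisfy (3) and (5).

(b) For every $\alpha>0$, there is $\alpha'>0$, depending only on $\alpha$ and $d$, with the following property. Let $\varepsilon\le\alpha'v$, let $c$ be sufficiently large in terms of $d,r,v,\varepsilon,\alpha$, and let $N\le\alpha'c/\varepsilon$. Against any scheme with horizon $N$, the references of $m=\lceil\alpha\varrho c^d\rceil$ subsystems can be extended in response to past offsets so that Ass. 2 holds and (3) or (5) fails.

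The proof uses the fact that slowly varying offsets have too few possible histories to suit all references. A *maneuver* of duration $\Theta$ is a displacement that starts and ends at $0$ and has speed at most $v$. In the steady class, it must consist of legs of constant velocity lasting at least $W$ steps each. If subsystem $i$ performs maneuvers around a home $o_i$, we call $o_i+e_i[k]$ its *anchor*.

**Lemma 5.** There are constants $\nu_0,J,\sigma>0$, depending only on $d$ and the class, such that for $\nu\ge\nu_0$ there are $J$ maneuvers of a common duration $\Theta$ and a grid of boxes of volume $\sigma/\varrho$ with the following property. Consider $n$ subsystems, a set of $B\le n/2$ boxes, and an integer $R$ with $2^R>B$. Then each subsystem can be assigned $R$ consecutive maneuvers such that (5) fails for all offsets with $|\Delta e_i|\le\varepsilon$ whose anchors stay in these boxes.

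*Proof.* We construct the maneuvers, a marked step within them, and a constant $G$ with $J=4G^2$, such that:

(i) If two subsystems perform different maneuvers and their anchors share a box at the marked step, then (5) fails.

(ii) From a given box, an anchor can reach at most $G$ boxes in $\Theta$ steps.

*Steady references.* Let $G=(35\Gamma)^d$, $\nu_0=16J$ and $\Theta=4W$. Maneuver $a\in\{1,\dots,J\}$ moves along the first axis with velocities $-av/J$, $av/J$, $-av/J$ for $W$, $2W$, $W$ steps, respectively. The marked step is $2W$, where the displacement is zero. Boxes have length $L=r\nu/(16J)\ge r$ along the first axis and width $r/2$ along the others. An anchor moves by at most $4\varepsilon W\le8\Gamma r$ per maneuver, which gives (ii).

In the situation of (i), the first coordinate of the relative position has modulus at most $L$ at the marked step. During the middle leg, it moves monotonically, by at least $v/J-2\varepsilon\ge v/(2J)$ and at most $2r$ per step. Its modulus is thus at most $r$ at some step within $\lceil2JL/v\rceil=\lceil r/(8\varepsilon)\rceil\le W$ of the marked one. At that step, the other coordinates have modulus at most $r/2+2\varepsilon\lceil r/(8\varepsilon)\rceil\le r$. This proves (i).

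*Arbitrary references.* We use a sweep, as in guaranteed search for a slow evader [17]. Let $G=3^d$, and define $\sigma_1$ by $27J(17\sigma_1)^{d-1}=1$. Boxes have all sides equal to $L=\sigma_1r\nu^{1/(d-1)}$. Let $\nu_0=\sigma_1^{1-d}$, so that $L\ge r$.

A *scan* starts at $0$, visits the points of $\frac r2\mathbb Z^d\cap\mathbb B(4L)$ along a serpentine path, plane by plane in increasing last coordinate, and returns to $0$. A move between adjacent points takes at most $r/v$ steps. One plane, including the move to the next, therefore takes at most
$$T=(17L/r)^{d-1}\frac rv=\frac r{27J\varepsilon}$$
steps. The whole scan takes at most $(17L/r)T+10L/v\le27(L/r)T=L/(J\varepsilon)$ steps.

Maneuver $a$ consists of $J$ slots of the duration of a scan. It scans in slot $a$ and rests in the others. Then $\varepsilon\Theta\le L$, which gives (ii). The marked step is $0$.

In the situation of (i), consider a slot in which $i$ scans and $j$ rests. The anchor of $j$ minus that of $i$, denoted by $\eta$, stays in $\mathbb B(3L)$. It moves by at most $2\varepsilon T\le r/2$ per plane. At the start of each plane, subtract the last coordinate of $\eta$ from the height of the plane. This difference is negative for the first plane, positive for the last, and changes by at most $r$ between consecutive planes. For some plane, its modulus is thus at most $r/2$. This plane contains a point within $r/2$ of the value of $\eta$ at its start. When that point is visited, the subsystems are at most $r$ apart. This proves (i).

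In both cases, the box volume is a constant multiple of $1/\varrho$.

*Counting.* Call the table of the boxes occupied by all anchors at the $R$ marked steps a *pattern*. By (ii), there are at most $B^nG^{nR}$ patterns. Assign all maneuvers independently and uniformly. For a fixed pattern, the probability that subsystems sharing a box always perform the same maneuver is at most $J^{-(n-B)R}\le(2G)^{-nR}$. The probability that this happens for some pattern is at most $(B2^{-R})^n<1$. Any assignment outside this event has the required property by (i). □

*Proof of Theorem 2.* (a) Let first $\nu\ge\nu_0$. Take as homes $n=Z^d$ points forming a cubic lattice with spacing $a$, where $a^d=\sigma/(3\varrho)$. By (3), anchors stay within $c$ of the homes. They are thus confined to a set of at most $(1/3+o(1))n$ boxes as $Z\to\infty$. For large $Z$, Lemma 5 provides maneuvers for which (3) and (5) cannot both hold. At each step, the references performing the same maneuver lie on a translate of the lattice. Hence
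$$m\le J(c/a+1)^d\le C(1+\varrho c^d).$$

If $\nu<\nu_0$, let the references rest for $W$ steps on such a lattice with spacing $r/2$. At most $(Z/2+2c/r+1)^d$ points within $c$ of the lattice can be pairwise more than $r$ apart. This is less than $n$ for large $Z$. Moreover, $m\le(2c/r+1)^d\le C(1+\varrho c^d)$, because $\varrho\ge\nu_0^{-2}r^{-d}$.

To meet A2.3 in either case, let the references first rest on a sufficiently dilated lattice and then contract it at constant small velocities over at least $W$ steps. Reverse this motion at the end. The bound on $m$ and the class of the references are preserved.

(b) Choose $\alpha'\le1/\nu_0$ with $(7\alpha')^d\le\alpha\sigma/2$. There are only $m$ subsystems, so A2.2 is automatic. After the initial rest, move all references to the origin along straight legs of at least $W$ steps. Let them rest there, and let $k_0$ be a step at least $W$ later.

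Observe $e_i[k_0]$ and set $o_i=-e_i[k_0]$. From step $k_0+N$ on, move reference $i$ to $o_i$ at constant velocity in $\lceil c/v\rceil+W$ steps. Then perform $R=\lceil\log_2m\rceil$ maneuvers. Under (3), the anchors during these maneuvers satisfy
$$|e_i[k]-e_i[k_0]|\le\varepsilon\big(N+\lceil c/v\rceil+W+R\Theta\big)\le3\alpha'c$$
for large $c$, since $R=O(\log c)$. For large $c$, at most $(7\alpha'c)^d\varrho/\sigma\le m/2$ boxes meet $\mathbb B(3\alpha'c)$. Lemma 5 now provides maneuvers for which (5) fails. □

## 6 Conclusion

For translation-invariant subsystems with robust tubes that start from well-separated rest, consistency tubes need not be disjoint. An occupancy bound on the announced plans suffices for parallel, robust and recursively feasible collision avoidance with any number of subsystems. We determined the admissible occupancy for arbitrary and for steady references, up to factors depending only on the dimension.

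The constants in our proofs are too large for direct use in a design, and we have not evaluated the scheme numerically. Reducing them, allowing announced plans to be revised, and treating other coupled constraints remain open.
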